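# Safe at Every Step: Convergence Rates for Constrained Natural Policy Gradients in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Milosevic, Müller and Scherf proved that their constrained natural policy gradient flow stays in the safe set of a Constrained Markov Decision Process (CMDP) and converges to the Bregman projection of the initial policy onto the optimal policies. Their theorem concerns continuous time and gives no rate. We show that safety can fail for the Euler discretization at every constant step size. We then prove both conclusions, with rates, for two discrete algorithms built on their trust region subproblem. The first reaches accuracy $\varepsilon$ in $O(C\log(1/\varepsilon))$ steps, where $C$ is a distribution mismatch coefficient. The second needs no exploration assumption and takes $O(1/\varepsilon)$ steps, independently of the number of states. Every iterate of both algorithms is a strictly safe stationary policy.

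## 1 Introduction

Policy gradient methods learn by running the policies they produce. When a task has safety constraints, the intermediate policies therefore matter as much as the final one. A method for CMDPs should keep all of them feasible and still reach the constrained optimum quickly.

Milosevic et al. (2025a) approach this by adding a barrier to the geometry of the policy space. They obtain a trust region method, C-TRPO, and a natural policy gradient, C-NPG. Their main result (Theorems 4.4 and 4.5) states that the C-NPG *flow* is safe at all times and converges to the optimal policy closest to the initialization in their divergence. The proof relies on every policy visiting every state. For the discrete algorithm they give one-step bounds, which allow constraint violations and do not imply convergence.

This work proves safety, convergence and the same limit in discrete time, with explicit rates.

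**Related Work.** Unless stated otherwise, the results below assume exact policy evaluation, as ours do.

*Dual and primal-dual methods* have the best known rates, but do not guarantee that all iterates are feasible. Liu et al. (2021) and Li et al. (2021) obtain $\tilde O(1/\varepsilon)$ for an averaged output. Under coverage assumptions, linear rates were shown by Gladin et al. (2023) with a two-level method, and by Ying et al. (2022) and Ding et al. (2023) for one constraint. Without coverage, the best last-iterate bounds we know are those of Lu et al. (2026): $\tilde O(\varepsilon^{-2})$ with an inner loop, and $\tilde O(\varepsilon^{-3.5})$ with a warm-started single loop.

*Barrier and trust region methods* aim at safety during training. CPO (Achiam et al., 2017) bounds the violation of each step. Ni and Kamgarpour (2025) keep all iterates safe with high probability using $\tilde O(\varepsilon^{-6})$ samples, under a Fisher non-degeneracy condition and a constraint qualification. Their setting is stochastic and is not directly comparable to ours.

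*Natural gradients without constraints* are better understood. Their flows follow a central path (Alvarez et al., 2004; Müller and Cayci, 2024), a viewpoint that Milosevic et al. (2025b) use to design a practical CMDP algorithm. Xiao (2022) proves the rate $(1-1/C)^k$ for policy mirror descent. Li et al. (2024) identify the limiting policy under vanishing regularization.

**Rethinking the Discretization.** The difficulty is that the predicted cost of an update has a second-order error, while the distance to an active constraint tends to zero. We give two remedies. The first removes the error: a policy that is changed at only one time step has exactly the predicted cost. The second keeps the error at order $t^{-2}$ along a path whose margin is at least of order $t^{-1}$.

The first remedy draws on single-time-step policy changes (Bagnell et al., 2003), conservative mixing (Kakade and Langford, 2002) and convexity in the occupancy measure (Zhang et al., 2020). The second draws on short-step path following (Nesterov and Nemirovskii, 1994) and the local quadratic convergence of soft policy iteration (Cen et al., 2022).

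**Contributions.**

- In Section 3, we construct trust regions that are convex, computable from the current policy, and exactly safe at every radius.
- In Theorem 4.3, under the assumptions of Milosevic et al., we prove strict safety of every iterate and linear convergence. Whenever their projection is well defined, the same iterates converge to it.
- In Theorem 4.4, we remove the exploration assumption for the logarithmic barrier. A single-loop method with constant step size is strictly safe, has the limit of the flow, and has last-iterate complexity $O(1/\varepsilon)$. This improves the $\tilde O(\varepsilon^{-2})$ of Lu et al. (2026) while adding feasibility of all iterates.
- In Section 5, we show that the original C-NPG iteration can fail to stay strictly safe at every constant step size.

## 2 Background

We consider a finite CMDP $(\mathcal S,\mathcal A,P,r,\mu,\gamma,\{(c_i,b_i)\}_{i=1}^m)$ with $m\ge1$ and $\gamma\in(0,1)$. The functions $r$ and $c_i$ take values in $[0,1]$, and $H=1/(1-\gamma)$. States that no policy can reach are deleted.

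For a function $f$ on $\mathcal S\times\mathcal A$, set
$$v_f^\pi(s)=\mathbb E_\pi\Big[\sum_{n\ge0}\gamma^nf(s_n,a_n)\,\Big|\,s_0=s\Big],\qquad Q_f^\pi=f+\gamma Pv_f^\pi,\qquad A_f^\pi=Q_f^\pi-v_f^\pi .$$
Write $\operatorname{osc}f=\max_{s,a,a'}(f(s,a)-f(s,a'))$. If $f$ takes values in $[0,1]$, then $|A_f^\pi|\le H$ and $\operatorname{osc}A_f^\pi\le H$.

**The Dual Linear Program for CMDPs.** The occupancy measures $d_\pi(s,a)=(1-\gamma)\sum_n\gamma^n\mathbb P_\pi(s_n=s,a_n=a)$ form a polytope $\mathscr D$, which also contains the occupancies of history-dependent policies. Each $z\in\mathscr D$ is the occupancy of the stationary policy $\pi_z(a|s)=z(s,a)/z(s)$, chosen arbitrarily where the marginal $z(s)$ vanishes (Altman, 1999). The performance difference identity (Kakade and Langford, 2002) reads
$$f^\top(z-d_\pi)=\sum_{s,a}z(s,a)A_f^\pi(s,a),\qquad z\in\mathscr D. \tag{1}$$

The *margins* are $\sigma_i(z)=b_i-c_i^\top z$, and $\mathscr D_{\rm safe}$ is the set where all margins are nonnegative. The CMDP maximizes $r^\top z$ over $\mathscr D_{\rm safe}$. We denote the optimal value by $V^\star$, the optimal face by $\mathscr D^\star$, and the gap by $\Delta(z)=V^\star-r^\top z$.

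A policy, or its occupancy, is *interior* if all action probabilities and all margins are positive. A method with interior iterates has zero cost regret $\sum_{k,i}[-\sigma_i(d_{\pi_k})]_+$. We fix an interior initial policy $\pi_0$ with occupancy $d_0$, and set
$$\xi=\min\{1,\min_i\sigma_i(d_0)\},\qquad L=\max\{1,\max_{s,a}\log(1/\pi_0(a|s))\}.$$

**The Safe Geometry.** Let $\beta_i>0$, and let $\phi$ be convex and $C^2$ on $(0,\infty)$ with $\phi'(x)\to-\infty$ as $x\searrow0$. Milosevic et al. print this limit with the opposite sign, but both of their examples, $x\log x$ and $-\log x$, have the sign given here. Extend $\phi$ to $0$ by its limit, which may be $+\infty$, and let $D_\phi(x\|y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. Their divergence is
$$D_{\rm C}(z\|d)=D_{\rm K}(z\|d)+\sum_i\beta_iD_\phi(\sigma_i(z)\|\sigma_i(d)),\qquad D_{\rm K}(z\|d)=\sum_sz(s)\,{\rm KL}(\pi_z(\cdot|s)\|\pi_d(\cdot|s)).$$

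Put $R(z)=D_{\rm C}(z\|d_0)$ and $F_t(z)=t\,r^\top z-R(z)$. For interior $d$ and safe $z$, expanding the definitions gives
$$F_t(z)-F_t(d)=g_t(d)^\top(z-d)-D_{\rm C}(z\|d), \tag{2}$$
where
$$g_t(d)=tr-\log\frac{\pi_d}{\pi_0}-\sum_iu_i(d)c_i,\qquad u_i(d)=\beta_i\big(\phi'(\sigma_i(d_0))-\phi'(\sigma_i(d))\big).$$

**The Flow and Its Limit.** For a regular parametrization, the C-NPG flow is the gradient flow of $r^\top z$ in the Hessian metric of $R$. Its occupancy at time $t$ is $z_t=\arg\max_{\mathscr D_{\rm safe}}F_t$; see Appendix A.

Milosevic et al. identify the limit as the minimizer of $R$ on $\mathscr D^\star$. For the logarithmic barrier, $R$ can be infinite on all of $\mathscr D^\star$. To include this case, let $I$ be the set of constraints whose margin vanishes on all of $\mathscr D^\star$, and define
$$z_\infty=\arg\min_{z\in\mathscr D^\star}R_\star(z),\qquad R_\star(z)=D_{\rm K}(z\|d_0)+\sum_{i\notin I}\beta_iD_\phi(\sigma_i(z)\|\sigma_i(d_0)).$$
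If $R$ is finite somewhere on $\mathscr D^\star$, then $R-R_\star$ is constant there, and $z_\infty$ is their projection. Finally, let
$$M(t)=\min_{z\in\mathscr D_{\rm safe}}\{t\Delta(z)+R(z)\}=tV^\star-F_t(z_t).$$

**Lemma 2.1.** The following hold without any exploration assumption.

1. The maximizer $z_t$ is unique, interior and $C^1$ in $t\ge0$. The reward $g_t(z_t)$ has constant value on $\mathscr D$, and zero advantage under every positive policy.
2. $M$ is nondecreasing and $M(t)=o(t)$. For $\phi=-\log$, we have $t\Delta(z_t)\le L+\|\beta\|_1/\xi$ and $M(t)=O(\log t)$.
3. The point $z_\infty$ is well defined. If $t_n\to\infty$ and interior points $x_n$ satisfy $F_{t_n}(z_{t_n})-F_{t_n}(x_n)\to0$, then $x_n\to z_\infty$. In particular, $z_t\to z_\infty$.

## 3 Safe Updates in Discrete Time

### 3.1 Exactly Safe Trust Regions

Let $\pi$ be interior with occupancy $d$, and let $\nu$ be a positive weight on states. For a proposal policy $\rho$, define
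$$\mathbb A_f(\rho)=\sum_{s,a}\nu(s)\rho(a|s)A_f^\pi(s,a),\qquad \hat\sigma_i(\rho)=\sigma_i(d)-\mathbb A_{c_i}(\rho),$$
$$\bar D_{\rm C}(\rho\|\pi)=\sum_s\nu(s)\,{\rm KL}(\rho(\cdot|s)\|\pi(\cdot|s))+\sum_i\beta_iD_\phi(\hat\sigma_i(\rho)\|\sigma_i(d)).$$
The divergence is $+\infty$ if some predicted margin $\hat\sigma_i(\rho)$ is negative. For $\nu=d$ it is the surrogate divergence of C-TRPO, with advantages scaled so that $\hat\sigma_i$ is correct to first order.

A different weight makes the prediction exact. Draw a time $T$ from a fixed distribution, independently of the process. Use $\rho$ at time $T$ and $\pi$ at all other times. Set
$$\nu_\pi(s)=(1-\gamma)\sum_n\mathbb P(T=n)\,\gamma^n\,\mathbb P_\pi(s_n=s).$$
The state occupancy $d^+$ of this process and its stationary equivalent $\pi^+$ are given by
$$(\mathrm{Id}-\gamma P_\pi^\top)d^+=(1-\gamma)\mu+\gamma(P_\rho-P_\pi)^\top\nu_\pi,\qquad \pi^+=\pi+\frac{\nu_\pi}{d^+}(\rho-\pi). \tag{3}$$
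Here $P_\pi$ is the state transition matrix, and the ratio is taken state by state. Proposition 4.1 shows that the margins of $\pi^+$ are exactly $\hat\sigma_i(\rho)$.

### 3.2 Two Algorithms

Both algorithms solve the concave problem
$$\rho(\pi,t,\nu)=\arg\max_\rho\ \big\{\mathbb A_{g_t(d)}(\rho)-\bar D_{\rm C}(\rho\|\pi)\big\} \tag{4}$$
along a schedule $0<t_1\le t_2\le\cdots$. We write $d_k=d_{\pi_k}$.

> **Algorithm 1 (exact surrogate).** Compute $\rho=\rho(\pi_k,t_{k+1},\nu_{\pi_k})$ and let $\pi_{k+1}$ be the policy $\pi^+$ of (3).
>
> **Algorithm 2 (full step).** Let $\pi_{k+1}=\rho(\pi_k,t_{k+1},d_k)$.

**Comparison with C-TRPO.** If $d=z_{t'}$ lies on the flow, then $g_t(d)$ has the same advantage as $(t-t')r$. In that case (4) is the penalized form of the C-TRPO update with step size $t-t'$. Off the flow, the remaining part of $g_t(d)$ corrects the accumulated error. No recovery step is needed.

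**Computational Complexity.** The objective of (4) is strictly concave. Its maximizer is positive and has positive predicted margins, since otherwise the slope towards $\pi$ would be $+\infty$. The optimality condition is therefore
$$\rho\propto\pi\exp\Big(A^\pi_{g_t(d)}-\sum_iw_iA^\pi_{c_i}\Big),\qquad w_i=\beta_i\big(\phi'(\sigma_i(d))-\phi'(\hat\sigma_i(\rho))\big). \tag{5}$$
The vector $w\in\mathbb R^m$ minimizes the convex dual function
$$\sum_s\nu(s)\log\sum_a\pi(a|s)\,e^{A^\pi_{g_t(d)}(s,a)-\sum_iw_iA^\pi_{c_i}(s,a)}+\sum_i\sup_y\big\{w_iy-\beta_iD_\phi(\sigma_i(d)-y\|\sigma_i(d))\big\}.$$
One step thus needs $m+1$ advantage functions of the current policy, the weight $\nu$, and a convex problem in $m$ variables that involves no further policy evaluation. Algorithm 1 also solves the linear system (3). We assume these computations are exact.

## 4 Analysis

We first study one step of Algorithm 1 and then state the two main theorems. Proofs are in Appendix B.

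### 4.1 Properties of the Update

Let $\pi$ be interior with occupancy $d$, and suppose that $\nu=\nu_\pi$ is positive.

**Proposition 4.1 (Exact surrogate).** For every proposal $\rho$ and every $f$, the policy $\pi^+$ of (3) satisfies
$$f^\top(d_{\pi^+}-d)=\mathbb A_f(\rho).$$
If $\bar D_{\rm C}(\rho\|\pi)<\infty$, then $\pi^+$ is safe and $D_{\rm C}(d_{\pi^+}\|d)\le\bar D_{\rm C}(\rho\|\pi)$.

**Proposition 4.2 (Contraction).** Let $\rho=\rho(\pi,t,\nu_\pi)$. Then $\pi^+$ is interior. For every safe $z$ with $R(z)<\infty$ and $z(s)\le C\nu_\pi(s)$ for all $s$,
$$F_t(z)-F_t(d_{\pi^+})\le(1-1/C)\big(F_t(z)-F_t(d)\big).$$

The contraction factor does not involve $t$, $\phi$, the margins, or the number of constraints.

### 4.2 Invariance and Convergence

The exploration assumption of Milosevic et al. requires $d_\pi(s)>0$ for all $\pi$ and $s$. Under it, any $T$ with full support gives $\underline\nu(s):=\min_\pi\nu_\pi(s)>0$, by continuity and compactness. Define
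$$C(z)=\max_s z(s)/\underline\nu(s).$$
Since $\sum_s\underline\nu(s)\le1-\gamma$, we have $C(z)\ge H>1$. If $\mu$ is positive, we may take $T=0$. Then $C(z)=H\|z/\mu\|_\infty$ is the usual mismatch coefficient.

**Theorem 4.3 (Safety and linear convergence).** Assume $\underline\nu>0$. For every schedule, all iterates of Algorithm 1 are interior. Moreover:

(a) Suppose that $R(z_\infty)<\infty$, as is always the case when $\phi(0)<\infty$. Let $C\ge C(z_\infty)$, $q=1-1/C$, and $t_k=\kappa^k$ with $1<\kappa<1/q$. Then
$$\Delta(d_k)\le\Big(1+\frac{1-q}{1-q\kappa}R(z_\infty)\Big)\kappa^{-k},\qquad \lim_{k\to\infty}\pi_k=\pi_{z_\infty}.$$

(b) For any $\phi$ and any schedule, let $C\ge\sup_tC(z_t)$ and $q=1-1/C$. Then
$$\Delta(d_k)\le q^k+(1-q)\sum_{j=1}^kq^{k-j}\,\frac{M(t_j)}{t_j}.$$
If $t_k\to\infty$ with bounded increments, then $\pi_k\to\pi_{z_\infty}$. For $\phi=-\log$, it suffices that $t_k\to\infty$ and $t_{k+1}/t_k\to1$.

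Part (a) covers every case in which the projection formula of Milosevic et al. has a finite minimum. With $\kappa=1+1/(2C)$, the gap is at most $\varepsilon$ once
$$k\ge3C\log\frac{1+2R(z_\infty)}{\varepsilon}.$$
For their preferred $\phi(x)=x\log x$, we have $R(z_\infty)\le L+\|\beta\|_1\log(e/\xi)$. So the number of constraints enters logarithmically, and the initial margin enters doubly logarithmically.

Part (b) gives a linear rate in value for every $\phi$ under a fast enough schedule, because $M(t)/t\to0$. For $\phi=-\log$ and $t_k=\kappa^k$ with $\kappa<1/q$, the bound is $O(k\kappa^{-k})$.

The factor $1/\kappa$ can be arbitrarily close to $1-1/C$, the factor obtained by Xiao (2022) without constraints. Algorithm 1 cannot do better in general. With one state and $T=0$, we have $\pi_{k+1}\ge\gamma\pi_k$ and $\gamma=1-1/C(z_\infty)$, so a dominated action keeps probability at least a constant times $\gamma^k$.

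The coefficient $C$ can be very large, and it is not available without exploration. The next theorem does not involve it.

**Theorem 4.4 (Safety and convergence without exploration).** Let $\mu$ be arbitrary, $\phi=-\log$ and $\beta_i=1$. Run Algorithm 2 with $t_k=k\eta$, where
$$0<\eta\le\frac{(1-\gamma)^4\xi^4}{1200\,m^2L}.$$
Then all iterates are interior, and for all $k\ge1$ and all $i$,
$$\sigma_i(d_k)\ge\frac{\xi}{2(k\eta+2)},\qquad \Delta(d_k)\le\frac{1+L+m/\xi}{k\eta},\qquad \|d_k-z_{k\eta}\|_1\le\frac{\xi}{k\eta+2}.$$
In particular $d_k\to z_\infty$, and $\pi_k(\cdot|s)\to\pi_{z_\infty}(\cdot|s)$ wherever $z_\infty(s)>0$.

Accuracy $\varepsilon$ therefore takes $O\big(m^2L(L+m/\xi)(1-\gamma)^{-4}\xi^{-4}\varepsilon^{-1}\big)$ steps. The step size does not depend on $\varepsilon$, and the third inequality shows that the iterates follow the flow for all time.

## 5 A Counterexample for the Euler Scheme

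The C-NPG iteration of Milosevic et al. with constant step size is
$$\theta_{k+1}=\theta_k+\eta\,G_{\rm C}(\theta_k)^+\,\nabla_\theta(r^\top d_{\pi_\theta})\big|_{\theta=\theta_k}, \tag{6}$$
where $G_{\rm C}$ is the pullback of $\nabla^2R$ to the parameters. It does not inherit the invariance of the flow.

**Proposition 5.1.** Let $\phi(x)=x\log x$, $\beta>0$ and $\alpha=\min\{1/2,1/\beta\}$. Consider softmax policies on one state with three actions, where
$$r=(1,0,1-\alpha),\qquad c=(1,0,1),\qquad b=1/2.$$
For every $\eta>0$ and every interior initialization, (6) reaches or crosses the constraint surface after finitely many steps.

In this example the margin shrinks faster than the second-order error caused by the third action. The proof is in Appendix C.

## 6 Conclusion and Outlook

The safety, optimality and implicit bias of the C-NPG flow can all be obtained in discrete time. The rate is linear under exploration, and $O(1/k)$ without it for the logarithmic barrier. Like the theorem they extend, these results concern finite CMDPs, complete policy classes and exact evaluation. Estimated advantages and function approximation are not covered. We also leave open whether an update of this kind converges linearly at a rate free of the mismatch coefficient.

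## A Extended Background

The arguments here adapt standard central path reasoning (McLinden, 1980; Alvarez et al., 2004). We use that $D_{\rm K}(z\|d)=0$ implies $z=d$, since the two policies then agree on every state visited by $z$.

**Proof of Lemma 2.1.**

*Part 1.* The function $F_t$ is concave and upper semicontinuous on a compact set, so it has a maximizer $z$. For interior $d$, (2) gives
$$g_t(d)^\top(d_0-d)=t\,r^\top(d_0-d)+D_{\rm C}(d\|d_0)+D_{\rm C}(d_0\|d). \tag{7}$$
Suppose $z$ is not interior, and let $d=(1-\alpha)z+\alpha d_0$ with $\alpha\searrow0$. Then a margin of $d$, or the smallest entry of $\pi_d$, tends to zero. In either case (7) tends to $+\infty$. So $F_t$ is increasing in $\alpha$ near $0$, which contradicts maximality.

At an interior maximizer $z_t$, the gradient $g_t(z_t)$ has constant value on $\mathscr D$. By (2), $F_t(z_t)-F_t(z)=D_{\rm C}(z\|z_t)$, which proves uniqueness.

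On tangent vectors, the Hessian of $R$ is $\sum_{s,a}d(s,a)(\delta\log\pi_d(a|s))^2+\sum_i\beta_i\phi''(\sigma_i)(\delta\sigma_i)^2$. This is positive definite, because $d$ is a smooth function of $\pi_d$. The implicit function theorem shows that $z_t$ is $C^1$. Differentiating the optimality condition shows that $\nabla^2R(z_t)\dot z_t-r$ is normal to $\mathscr D$. This is the C-NPG flow, and integrating it from $d_0$ recovers the optimality condition.

Finally, let $f$ have constant value on $\mathscr D$ and let $\pi$ be positive. Change $\pi$ to play $a$ at the state $s$, and call the new occupancy $z$. Then $z(s)>0$, and (1) gives $z(s)A_f^\pi(s,a)=0$.

*Part 2.* $M$ is nondecreasing because $\Delta\ge0$ on $\mathscr D_{\rm safe}$. For $z^\star\in\mathscr D^\star$ and $\alpha\in(0,1]$,
$$M(t)\le\alpha t+R\big((1-\alpha)z^\star+\alpha d_0\big),$$
and the last term is finite. Hence $M(t)=o(t)$. For $\phi=-\log$ and $t\ge1$, the choice $\alpha=1/t$ gives $M(t)\le1+L+\|\beta\|_1(1/\xi+\log t)$.

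Put $\ell=\log(\pi_{z_t}/\pi_0)$. By Part 1,
$$t\Delta(z_t)=\ell^\top(z^\star-z_t)+\sum_iu_i(z_t)\big(\sigma_i(z_t)-\sigma_i(z^\star)\big).$$
The first term is at most $L$, since $\ell\le L$ and $\ell^\top z_t\ge0$. For $\phi=-\log$, we have $u_i=\beta_i(1/\sigma_i(z_t)-1/\sigma_i(d_0))$. If $u_i\ge0$, the $i$-th summand is at most $u_i\sigma_i(z_t)\le\beta_i$. Otherwise it is at most $|u_i|\le\beta_i/\xi$.

*Part 3.* For $x\ne y$ with midpoint $d$, the Jensen gap of $D_{\rm K}(\cdot\|d_0)$ is $\frac12(D_{\rm K}(x\|d)+D_{\rm K}(y\|d))>0$. So $R_\star$ is strictly convex. It is also lower semicontinuous, and finite on the relative interior of $\mathscr D^\star$. Hence $z_\infty$ exists and is unique.

Pass to a subsequence with $x_n\to\bar x$. Since $\Delta(x_n)\le(M(t_n)+o(1))/t_n$, we have $\bar x\in\mathscr D^\star$. Take $y$ in the relative interior of $\mathscr D^\star$, and put $y_n=x_n+y-\bar x$, so that $y_n\to y$.

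Each coordinate and each margin is either positive at $y$ or zero on all of $\mathscr D^\star$. In the second case it takes the same value at $y_n$ as at $x_n$. Thus $y_n$ is interior for large $n$. It has the same return as $x_n$, and the same margins for $i\in I$. Therefore
$$R_\star(x_n)-R_\star(y_n)=F_{t_n}(y_n)-F_{t_n}(x_n)\le o(1).$$
Since $R_\star$ is continuous at $y$, it follows that $R_\star(\bar x)\le R_\star(y)$. Letting $y$ tend to $z_\infty$ along a segment and using convexity gives $\bar x=z_\infty$. ∎

## B Proofs of Section 4

### B.1 Proofs of Section 4.1

**Proof of Proposition 4.1.** Let $d^+\in\mathscr D$ be the occupancy of the process that uses $\rho$ only at time $T$. On the event $\{T=n\}$, the state $s_n$ has the same law as under $\pi$. Splitting each term of the occupancy according to whether $T=n$ gives
$$d^+(s,a)=\nu(s)\rho(a|s)+\big(d^+(s)-\nu(s)\big)\pi(a|s),\qquad d^+(s)\ge\nu(s).$$
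The flow equations of $\mathscr D$ now yield (3), with $\pi^+=\pi_{d^+}$. Hence $d_{\pi^+}=d^+$.

Since $\sum_a\pi(a|s)A_f^\pi(s,a)=0$, identity (1) gives $f^\top(d^+-d)=\mathbb A_f(\rho)$. In particular $\sigma_i(d^+)=\hat\sigma_i(\rho)$. This proves safety, and shows that the barrier terms of the two divergences agree. In each state, convexity gives $d^+(s)\,{\rm KL}(\pi^+\|\pi)\le\nu(s)\,{\rm KL}(\rho\|\pi)$. ∎

**Proof of Proposition 4.2.** The maximizer of (4) is positive with positive predicted margins, so $\pi^+$ is interior. Let $\Gamma$ be the optimal value of (4). By (2) and Proposition 4.1,
$$F_t(d_{\pi^+})-F_t(d)\ge\Gamma.$$
Since $z(s)\le C\nu(s)$, the formula
$$\tilde\rho(\cdot|s)=\pi(\cdot|s)+\frac{z(s)}{C\nu(s)}\big(\pi_z(\cdot|s)-\pi(\cdot|s)\big)$$
defines a policy. By (1), $\mathbb A_f(\tilde\rho)=f^\top(z-d)/C$ for every $f$. In particular $\hat\sigma_i(\tilde\rho)=(1-1/C)\sigma_i(d)+\sigma_i(z)/C$. Convexity of ${\rm KL}$ and $D_\phi$ in their first arguments gives $\bar D_{\rm C}(\tilde\rho\|\pi)\le D_{\rm C}(z\|d)/C$. Using (2) again,
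$$\Gamma\ge\frac1C\Big(g_t(d)^\top(z-d)-D_{\rm C}(z\|d)\Big)=\frac1C\big(F_t(z)-F_t(d)\big).\qquad∎$$

### B.2 Proof of Theorem 4.3

All iterates are interior by Proposition 4.2. Write $\Delta_k=\Delta(d_k)$.

*Rates.* Let $G_0=\Delta_0\le1$ and $G_k=\Delta_k+R(d_k)/t_k$ for $k\ge1$. Divide the inequality of Proposition 4.2 by $t_{k+1}$. Since the schedule is nondecreasing and $R(d_0)=0$, we get
$$G_{k+1}\le qG_k+(1-q)\big(\Delta(z)+R(z)/t_{k+1}\big)$$
for every safe $z$ with $C(z)\le C$. Taking $z=z_{t_{k+1}}$ gives the bound in (b). In case (a), taking $z=z_\infty$ gives
$$\Delta_k\le q^k+(1-q)R(z_\infty)\,\kappa^{-k}\sum_{j\ge0}(q\kappa)^j,$$
which implies the stated bound because $q<1/\kappa$.

*Limits.* Every state has positive mass under $z_\infty$. By Lemma 2.1(3), it therefore suffices to show that
$$E_k:=F_{t_k}(z_{t_k})-F_{t_k}(d_k)=t_k\Delta_k+R(d_k)-M(t_k)\ge0$$
tends to zero. For $\alpha\in(0,1)$, the inequality $M(\alpha t_k)\le\alpha t_k\Delta_k+R(d_k)$ yields
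$$(1-\alpha)t_k\Delta_k\le E_k+M(t_k)-M(\alpha t_k). \tag{8}$$

In case (a), $R(z_t)\le M(t)\le R(z_\infty)$. Since $z_t\to z_\infty$, lower semicontinuity gives $M(t)\to R(z_\infty)$. Hence $F_{t_k}(z_\infty)-F_{t_k}(d_k)=E_k+o(1)$. Proposition 4.2 with $z=z_\infty$, followed by (8), gives
$$E_{k+1}\le q\big(E_k+(\kappa-1)t_k\Delta_k\big)+o(1)\le q\Big(1+\frac{\kappa-1}{1-\alpha}\Big)E_k+o(1).$$
Because $q\kappa<1$, the factor is below one for small $\alpha$. So $E_k\to0$.

In case (b), Proposition 4.2 with $z=z_{t_{k+1}}$ and monotonicity of $M$ give
$$E_{k+1}\le q\big(E_k+(t_{k+1}-t_k)\Delta_k\big).$$
If $t_k\to\infty$, the rate bound shows that $\Delta_k\to0$. This settles the case of bounded increments.

For $\phi=-\log$, Lemma 2.1(2) shows that $M(t)-M(t/2)\le(t/2)\Delta(z_{t/2})$ is bounded. Then (8) gives $t_k\Delta_k\le2E_k+O(1)$. If $t_{k+1}/t_k\to1$, we obtain $E_{k+1}\le(q+o(1))E_k+o(1)$, and again $E_k\to0$. ∎

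### B.3 Proof of Theorem 4.4

Throughout, $\phi=-\log$, $\beta_i=1$, $p_t=\pi_{z_t}$ and $Y=\sqrt m/\xi\ge1$. For positive policies, define the Hellinger distances
$$h_s(\pi,\pi')=\big\|\sqrt{\pi(\cdot|s)}-\sqrt{\pi'(\cdot|s)}\big\|_2,\qquad \mathfrak h(\pi,\pi')=\big\|\sqrt{d_\pi}-\sqrt{d_{\pi'}}\big\|_2 .$$
The second norm is over state-action pairs. It dominates both $\frac12\|d_\pi-d_{\pi'}\|_1$ and the Hellinger distance of the state marginals. We write $\mathbb E_d$ and $\|\cdot\|_d$ for the mean and the $L^2$ norm under $d$.

We measure the distance to the flow by
$$\mathcal E(\pi,t)=\max\big\{\operatorname{osc}\log(\pi/p_t),\ (t+2)\,\mathfrak h(\pi,p_t)\big\}.$$
The first entry controls rarely visited states, and the second controls the margins. Lemma B.3 shows that advancing $t$ by $\eta$ increases $\mathcal E$ only a little, uniformly in $t$. Lemma B.4 shows that one update reduces $\mathcal E$ quadratically.

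The upper bound in the first lemma is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). We include a proof.

**Lemma B.1.** For positive policies, $\frac12\|h(\pi,\pi')\|_{d_\pi}\le\mathfrak h(\pi,\pi')\le\sqrt{8H}\,\|h(\pi,\pi')\|_{d_\pi}$.

*Proof.* For the lower bound, insert $\sqrt{d_{\pi'}(s)\pi'(a|s)}$ between $\sqrt{d_\pi(s)\pi(a|s)}$ and $\sqrt{d_\pi(s)\pi'(a|s)}$. Both resulting distances are at most $\mathfrak h$.

For the upper bound, run $\pi$ and put $X_n=\prod_{j<n}\sqrt{\pi'(a_j|s_j)/\pi(a_j|s_j)}$. Let $\mathcal F_n$ be the history up to $s_n$. Then $X_n^2$ is a martingale, and $\mathbb E[X_{n+1}|\mathcal F_n]=X_n(1-h_{s_n}^2/2)$. With $N=\inf\{n:X_n\ge3\}$,
$$\mathbb E(1-X_{n\wedge N})^2=2-2\,\mathbb EX_{n\wedge N}=\mathbb E\sum_{j<n\wedge N}X_jh_{s_j}^2\le3\sum_{j<n}\mathbb Eh_{s_j}^2 .$$
On $\{N\le n\}$ we have $\mathbb E[(1-X_n)^2|\mathcal F_N]\le1+X_N^2\le\frac52(1-X_N)^2$. Hence
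$$\mathbb E(1-X_{n+1})^2\le8\sum_{j\le n}\mathbb Eh_{s_j}^2.$$
The left side is the squared Hellinger distance between the two trajectory laws up to $a_n$. It dominates the one between the laws of $(s_n,a_n)$. Averaging with weights $(1-\gamma)\gamma^n$ and using joint convexity gives $\mathfrak h^2\le8\sum_j\gamma^j\mathbb Eh_{s_j}^2=8H\|h\|_{d_\pi}^2$. ∎

**Lemma B.2.** If $\chi\ge0$ depends only on the state, then $\|A_\chi^\pi\|_{d_\pi}^2\le2H\|\chi\|_\infty\,\mathbb E_{d_\pi}\chi$.

*Proof.* Write $v=v_\chi^\pi$, $Q=\chi+\gamma Pv$ and $d=d_\pi$. Jensen's inequality gives $Q^2\le2\chi Q+\gamma P(v^2)$. The flow equations give $\gamma\,\mathbb E_dP(v^2)\le\mathbb E_dv^2$. So $\|A_\chi^\pi\|_d^2=\mathbb E_dQ^2-\mathbb E_dv^2\le2\,\mathbb E_d[\chi Q]$. Finally, $Q\le H\|\chi\|_\infty$. ∎

**Lemma B.3 (Motion of the flow).** For all $t\ge0$, we have $\sigma_i(z_t)\ge\xi/(t+2)$. For every positive $\pi$ and $0<\eta\le1$,
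$$\mathcal E(\pi,t+\eta)\le\tfrac32\,\mathcal E(\pi,t)+11H^2LY^2\eta .$$

*Proof.* Write $\sigma_i=\sigma_i(z_t)$, $\sigma_i^0=\sigma_i(d_0)$ and $u_i=1/\sigma_i-1/\sigma_i^0$. At $d=z_t$, the left side of (7) vanishes. Hence $\sigma_i^0/\sigma_i+\sigma_i/\sigma_i^0-2\le t$, which gives the margin bound.

Let $\ell=\log(p_t/\pi_0)$, and take all advantages under $p_t$. Differentiating (1) gives
$$f^\top\dot z_t=\mathbb E_{z_t}[\dot\ell\,A_f]\quad\text{for every }f.$$
Since $\dot\ell$ has mean zero in each state, $A_{\dot\ell}=\dot\ell$. The derivative $r-\dot\ell-\sum_i\dot u_ic_i$ of $g_t(z_t)$ has constant value on $\mathscr D$. Taking its advantage, and pairing it with $\dot z_t$, gives
$$\dot\ell=A_r-\sum_i\dot u_iA_{c_i},\qquad r^\top\dot z_t=\|\dot\ell\|_{z_t}^2+\sum_i(\dot\sigma_i/\sigma_i)^2=:\omega^2 .$$
In particular $\omega^2=\mathbb E_{z_t}[\dot\ell A_r]\le H\omega$, so $\omega\le H$.

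Next, pair $g_t(z_t)$ itself with $\dot z_t$. Since $|u_i\sigma_i|=|1-\sigma_i/\sigma_i^0|\le1/\xi$,
$$t\omega^2=\mathbb E_{z_t}[\dot\ell A_\ell]-\sum_iu_i\dot\sigma_i\le\omega\big(\|A_\ell\|_{z_t}+Y\big).$$
Let $\chi(s)={\rm KL}(p_t(\cdot|s)\|\pi_0(\cdot|s))\in[0,L]$. Then $A_\ell=\ell-\chi+A_\chi$, and $|A_\chi|\le(H-1)L$. Also $\mathbb E_{z_t}\ell^2\le L^2+1$, because $\ell\le L$ everywhere and $p_t\ell^2=\pi_0e^\ell\ell^2\le\pi_0$ where $\ell<0$. Hence $\|A_\ell\|_{z_t}\le2HL$, and
$$(t+2)\omega\le2HL+Y+2H\le5HLY.$$

It follows that $\|\dot u\|_1=\sum_i|\dot\sigma_i|/\sigma_i^2\le Y(t+2)\omega\le5HLY^2$. Therefore
$$\operatorname{osc}\dot\ell\le H(1+\|\dot u\|_1)\le6H^2LY^2.$$
By Lemma B.1, the curve $\sqrt{z_t}$ has speed at most $\sqrt{2H}\,\omega\le5\sqrt2\,H^{3/2}LY/(t+2)$. Integrate both bounds over $[t,t+\eta]$, and use $(t+\eta+2)/(t+2)\le3/2$. ∎

**Lemma B.4 (Quadratic correction).** Let $\pi$ be interior with $\epsilon:=\mathcal E(\pi,t)\le1/(51H^2Y^2)$. Then $\rho=\rho(\pi,t,d_\pi)$ satisfies
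$$\mathcal E(\rho,t)\le17H^2Y^2\epsilon^2 .$$

*Proof.* Write $d=d_\pi$, $z=z_t$, $p=p_t$ and $\tau=t+2$. Put $\sigma_i^\ast=\sigma_i(z)$, $\hat\sigma_i=\hat\sigma_i(\rho)$ and $\zeta=HY\epsilon^2/\tau$, so that $\zeta\le1/16$. All advantages are taken under $\pi$.

We use two elementary facts. First, for $a,b>0$ and $x=\log(a/b)$,
$$(a-b)x=(\sqrt a-\sqrt b)^2\,x\coth(x/4),\qquad 4\le x\coth(x/4)\le4+|x|. \tag{9}$$
Second, if the log-ratio of two distributions has oscillation at most $\alpha$, then its absolute value is at most $\alpha$, and $h^2\le{\rm KL}\le\alpha^2/8$. The last inequality is Hoeffding's lemma.

*Step 1: the error terms.* Let $x=\log(\pi/p)$ and $\chi(s)={\rm KL}(\pi(\cdot|s)\|p(\cdot|s))$. Then $\chi\le\epsilon^2/8$. By (9) and Lemma B.1, $\mathbb E_d\chi\le5\|h(\pi,p)\|_d^2\le20\epsilon^2/\tau^2$. Since $p\le3\pi$, Lemma B.2 gives
$$\sum_{s,a}d(s)p(a|s)A_\chi(s,a)^2\le15H\epsilon^4/\tau^2\le16\zeta^2. \tag{10}$$
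Moreover, $\|A_\chi\|_\infty$ and $\operatorname{osc}A_\chi$ are at most $H\epsilon^2/8\le1$.

Let $\delta_i=c_i^\top(z-d)-\mathbb A_{c_i}(p)$ be the surrogate error at $p$. By (1),
$$\delta_i=\sum_s\big(z(s)-d(s)\big)\sum_a\big(p(a|s)-\pi(a|s)\big)A_{c_i}(s,a).$$
The inner sum is at most $Hh_s(\pi,p)$ in absolute value. Factor $z(s)-d(s)$ as a difference of squares, and apply Cauchy–Schwarz and Lemma B.1:
$$|\delta_i|\le H\,\mathfrak h(\pi,p)\big(\|h(\pi,p)\|_z+\|h(\pi,p)\|_d\big)\le4H\epsilon^2/\tau^2. \tag{11}$$

*Step 2: the update relative to $p$.* We have
$$g_t(d)=g_t(z)-x-\sum_i\big(1/\sigma_i(d)-1/\sigma_i^\ast\big)c_i.$$
The reward $g_t(z)$ has zero advantage, and $A_x=x-\chi+A_\chi$. So (5) becomes
$$y:=\log\frac\rho p=-A_\chi-\sum_i\lambda_iA_{c_i}+(\text{a function of }s),\qquad \lambda_i=\frac1{\hat\sigma_i}-\frac1{\sigma_i^\ast}. \tag{12}$$
Define the nonnegative quantities
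$$J=\sum_{s,a}d(s)(\rho-p)(a|s)\,y(s,a),\qquad B_i=\lambda_i(\sigma_i^\ast-\hat\sigma_i),\qquad B=\sum_iB_i .$$
Multiply (12) by $d(s)(\rho-p)(a|s)$ and sum. Since $\mathbb A_{c_i}(\rho)-\mathbb A_{c_i}(p)=\sigma_i^\ast-\hat\sigma_i+\delta_i$, this gives
$$J+B=-\sum_{s,a}d(s)(\rho-p)(a|s)A_\chi(s,a)-\sum_i\lambda_i\delta_i. \tag{13}$$

*Step 3: bounding (13).* By (9), $\|h(\rho,p)\|_d^2\le J/4$. Write $\rho-p=(\sqrt\rho-\sqrt p)^2+2\sqrt p\,(\sqrt\rho-\sqrt p)$. By Cauchy–Schwarz and (10), the first term on the right of (13) is at most $J/4+4\zeta\sqrt J$.

With $a=\hat\sigma_i/\sigma_i^\ast$ we have $B_i=(1-a)^2/a$. Checking $a<1$ and $a\ge1$ separately shows that $\sigma_i^\ast|\lambda_i|=|1-a|/a\le B_i+\sqrt{B_i}$. Since $\sigma_i^\ast\ge\xi/\tau$,
$$\|\lambda\|_1\le\tau Y(B+\sqrt B). \tag{14}$$
By (11), the second term on the right of (13) is then at most $4\zeta(B+\sqrt B)$. Altogether,
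$$J+B\le\tfrac14(J+B)+4\sqrt2\,\zeta\sqrt{J+B},$$
and therefore $\sqrt{J+B}\le8\zeta\le1$.

*Step 4: the two entries of $\mathcal E$.* Now (14) gives $\|\lambda\|_1\le16HY^2\epsilon^2$. By (12),
$$\operatorname{osc}y\le H\epsilon^2/8+H\|\lambda\|_1\le17H^2Y^2\epsilon^2.$$
For the second entry, the triangle inequality gives
$$\|h(\rho,p)\|_z\le\|h(\rho,p)\|_d+\mathfrak h(\pi,p)\max_sh_s(\rho,p)\le4\zeta+\frac\epsilon\tau\cdot\frac{\operatorname{osc}y}{\sqrt8}.$$
By Lemma B.1 and $17\sqrt H\epsilon\le1/3$,
$$\tau\,\mathfrak h(\rho,p)\le\big(4\sqrt8+17\sqrt H\epsilon\big)H^2Y^2\epsilon^2\le12H^2Y^2\epsilon^2.\qquad∎$$

**Proof of Theorem 4.4.** Let $\epsilon_0=1/(51H^2Y^2)$. The step size condition reads $\eta\le1/(1200H^4Y^4L)$, so $11H^2LY^2\eta\le\epsilon_0/2$. We show by induction that $\pi_k$ is positive and $\mathcal E(\pi_k,k\eta)\le\epsilon_0/3$. This holds for $k=0$, because $p_0=\pi_0$.

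Assume it holds for $k$. Since $\epsilon_0\le\xi$,
$$\|d_k-z_{k\eta}\|_1\le2\,\mathfrak h(\pi_k,p_{k\eta})\le\frac{\xi}{k\eta+2}.$$
So the return and each cost of $d_k$ differ from those of $z_{k\eta}$ by at most $\xi/(2(k\eta+2))$. Lemma B.3 now gives the stated margin, so $\pi_k$ is interior. Lemma 2.1(2) gives the stated gap.

The update is therefore defined, and $\pi_{k+1}$ is positive. Lemma B.3 gives $\mathcal E(\pi_k,(k+1)\eta)\le\epsilon_0$. Lemma B.4 then gives
$$\mathcal E(\pi_{k+1},(k+1)\eta)\le17H^2Y^2\epsilon_0^2=\epsilon_0/3,$$
which closes the induction. The limit follows from $z_t\to z_\infty$. ∎

## C Proof of Proposition 5.1

We suppress the iteration index where possible. Write the policy as $(p_1,p_2,p_3)$, so that the margin is $\sigma=p_2-\frac12$. With $\Sigma=\operatorname{diag}(p)-pp^\top$, the gradient of the return is $\Sigma r$, and $G_{\rm C}=\Sigma+(\beta/\sigma)\Sigma cc^\top\Sigma$. Up to an additive constant, the update direction is $r-\lambda c$, where
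$$\lambda=\frac{\operatorname{Cov}_p(r,c)}{\operatorname{Var}_p(c)+\sigma/\beta}=\frac{p_2(1-p_2)\,\bar r}{p_2(1-p_2)+\sigma/\beta},\qquad \bar r=\frac{p_1+(1-\alpha)p_3}{p_1+p_3}\in[\tfrac12,1].$$
Let $w$ be this direction, centered under $p$. Then $-p_2w_2=\operatorname{Cov}_p(c,w)=\lambda\sigma/\beta$. The next policy is $p_ae^{\eta w_a}/Z$, where $Z=\mathbb E_pe^{\eta w}\ge1$. Since $w_1-w_3=\alpha$, the ratio $p_3/p_1$ at step $k$ is a positive constant times $e^{-\eta\alpha k}$.

Suppose that $\sigma_k>0$ for all $k$. Then $p_2$ decreases within $(\frac12,1)$, so $\lambda$ is bounded away from zero. At each step $\log p_2$ drops by at least $\eta\lambda\sigma_k/\beta$. Hence $\sigma_k\to0$, and consequently $p_1\to\frac12$ and $\lambda\to1$. Therefore
$$\sigma_{k+1}\le\sigma_k+p_2(e^{\eta w_2}-1)=\big(1-\eta/\beta+o(1)\big)\sigma_k .$$
Since $1-\eta/\beta<e^{-\eta/\beta}\le e^{-\eta\alpha}$, it follows that $\sigma_k=o(e^{-\eta\alpha k})$.

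On the other hand, $w$ is bounded and centered. So for a constant $K>0$ depending on $\eta$,
$$Z-1\ge K\operatorname{Var}_p(w)\ge K\alpha^2p_1p_3.$$
Using $w_2\le0$ and the boundedness of $Z$, we obtain
$$\sigma_k>\sigma_k-\sigma_{k+1}\ge p_2(1-1/Z)\ge K'e^{-\eta\alpha k}$$
for some $K'>0$. This contradicts $\sigma_k=o(e^{-\eta\alpha k})$. ∎
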